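# Convergence of Iterative Segmentation in Keyword Spotting: a proof by counting lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the convergence of Segmentation by Filler Re-estimation (SFR). The method repeats Viterbi decoding to find, in an utterance of $N$ frames, the match of a keyword model with the least average cost per frame. Silaghi proved that it converges to the optimal match, and that $N$ cycles suffice.

We give a shorter proof of both statements, from two facts about a single cycle. a) The decoded match is the best one of its length, so the new filler score belongs to a fixed set of at most $N$ numbers. b) The filler score moves in the direction of the optimum. Provided that some match has finite cost, it follows that cycle $N$ returns an optimal match, for every initial score and every way of breaking ties. If the decoder is deterministic or the optimal match is unique, the matches converge to the unique fixed point. An example shows that the bound $N$ is attained.

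## 1 Introduction

In *keyword spotting* one looks for the segment of an utterance that best fits the Hidden Markov Model (HMM) of a keyword. Since the candidate segments differ in length, their costs are commonly divided by their numbers of frames [13]. One pass of Viterbi decoding minimizes a sum, and so it does not in general minimize this average.

Silaghi and Bourlard [10] proposed to iterate the decoder. Every frame outside the keyword is charged a constant filler score, and after each pass this score is replaced by the average cost of the match just found. The main result of Silaghi's report [9, Theorem 1] is that this iteration converges from any initial score to a unique fixed point, the optimal match. Its Corollary 1.1 bounds the number of cycles by the number $N$ of frames. The report also identifies the method as an instance of Dinkelbach's procedure for fractional programming [3, 5], which has convergence proofs of its own.

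The earlier proofs of the bound that we know of either compare the solutions of successive cycles [7, 9] or study the optimal decoding cost as a function of the filler score [2, 4, 8]. Here we show that neither is needed. We examine one cycle, and then a single count gives both the convergence and the bound. The only calculation is one rearrangement of the decoder's objective, and no outside result is used. The theorem is Silaghi's, and our contribution is the shorter argument. Section 4.1 says what that argument owes to earlier work.

## 2 Scores and Notations

Let $X=\{x_1,\ldots,x_N\}$ be an utterance and $M$ a keyword HMM with states $q_1,\ldots,q_L$. A *match* $Q$ consists of endpoints $1\le b\le e\le N$ and a path $q^b,\ldots,q^e$ through $M$ whose cost

$$c(Q)=-\sum_{n=b}^{e}\log P(q^n|x_n)-\sum_{n=b}^{e-1}\log P(q^{n+1}|q^n)$$

is finite. A match thus stands for the whole triple $\langle Q,b,e\rangle$ of [9]. We assume throughout that a match exists, since otherwise there is nothing to optimize.

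The proofs use only that there are finitely many matches and that their costs are real numbers. Likelihoods may therefore replace the posteriors.

### 2.1 Average Cost of a Match

The *length* of $Q$ is $|Q|=e-b+1$, and its *average* is $a(Q)=c(Q)/|Q|$. As in [9], $AOp(M,X,b,e)$ denotes the least average of a match with endpoints $b,e$. The score to be computed is

$$w=AOp(M,X)=\min_Q a(Q),$$

and a match is *optimal* if its average is $w$.

For each length that occurs, take the least average of a match of that length. Let $S$ be the set of these numbers. By construction,

$$|S|\le N\qquad\text{and}\qquad \min S=w. \tag{1}$$

The algorithm never computes $S$.

## 3 Background

We recall the algorithm, and then the earlier arguments for its convergence.

### 3.1 Segmentation by Filler Re-estimation

SFR [9, Section 4] starts from an arbitrary real number $\varepsilon_0$. For $t=0,1,\ldots$ it performs the following *cycle*.

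1. Run the Viterbi decoder with filler score $\varepsilon_t$, obtaining a match
$$Q_t\in\operatorname*{argmin}_Q\ \{c(Q)+(N-|Q|)\,\varepsilon_t\}. \tag{2}$$
2. Set $\varepsilon_{t+1}=AOp(M,X,b_t,e_t)$, where $b_t,e_t$ are the endpoints of $Q_t$.

Thus cycle number $k$ returns $Q_{k-1}$. An implementation stops when $\varepsilon_{t+1}=\varepsilon_t$, but in the analysis we let the series run forever.

A match $Q$ with endpoints $b,e$ is a *fixed point* if the decoder can return $Q$ on input $AOp(M,X,b,e)$. The decoder is *deterministic* if, for the given $M$ and $X$, its answer depends only on the filler score. Viterbi decoding with any fixed rule for ties is deterministic.

### 3.2 Earlier Proofs

The direct proof in [9] rests on three lemmas. The first treats the input $w$. The second obtains a strict decrease above $w$ by manipulating the inequality between the decoded match and an optimal one. The third compares two successive matches under two filler scores to show that the matches get shorter. Convergence follows from the first two and the finiteness of the set of paths. The bound $N$ needs the third.

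Proofs in fractional programming use the function $F(\varepsilon)=\min_Q\{c(Q)-\varepsilon|Q|\}$. It is concave, decreasing and piecewise linear, its root is $w$, and the iteration is Newton's method applied to it. One then shows that the iterates and the slopes are monotone (see [8] and [2, Lemma 3.1]), or bounds the number of breakpoints of $F$. Frank and Murota [4, Section 2.3] attribute the breakpoint observation to Topkis [12].

Once monotone convergence has been proved, finite termination also follows by counting all possible values of the ratio, as in [11, Corollary A.2]. This does not give the bound $N$, since the values $AOp(M,X,b,e)$ alone can number $N(N+1)/2$.

## 4 Convergence of Filler Re-estimation

The objective in (2) equals $N\varepsilon_t+|Q|\,(a(Q)-\varepsilon_t)$. Its first term does not depend on $Q$, so

$$Q_t\ \text{ minimizes }\ |Q|\,\big(a(Q)-\varepsilon_t\big). \tag{3}$$

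Both parts of the next lemma are read directly from (3). The sign function $\operatorname{sgn}$ takes the values $-1$, $0$ and $1$.

**Lemma 1 (one cycle)** *For every $t\ge0$:*

*a) $\varepsilon_{t+1}=a(Q_t)\in S$;*

*b) $\operatorname{sgn}(\varepsilon_{t+1}-\varepsilon_t)=\operatorname{sgn}(w-\varepsilon_t)$.*

**Theorem 1** *For every real $\varepsilon_0$ and every choice of minimizers in (2), we have $a(Q_{t-1})=\varepsilon_t=w$ for all $t\ge N$. If the decoder is deterministic or the optimal match is unique, then there is exactly one fixed point $Q^*$, it is optimal, and $Q_t=Q^*$ for all $t\ge N$.*

The proofs are in the Appendix. In short, the first cycle puts the filler score into $S$, and each later cycle moves it down within $S$ until it rests at the least element.

Theorem 1 contains both Theorem 1 and the convergence bound of [9]. The condition on ties is implicit there, since the report treats the optimum as a single triple. Some such condition is necessary. At $\varepsilon_t=w$ every optimal match minimizes (3), so an unrestricted decoder could alternate between two of them.

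**Corollary 1.1** *SFR returns an optimal match if it is stopped when $\varepsilon_{t+1}=\varepsilon_t$ or after $N$ cycles, whichever comes first. With the equality test alone, it returns an optimal match after at most $N+1$ cycles.*

**Proof.** By Lemma 1, the test succeeds exactly when $\varepsilon_t=w$, and then $a(Q_t)=w$. By Theorem 1, $Q_{N-1}$ is optimal and $\varepsilon_N=w$. □

A cycle takes $N(L+2)$ trellis updates, so we recover the worst-case cost $N^2(L+2)$ given in [9]. Cycle $N+1$, if it is run, only confirms the score.

### 4.1 Relation with Fractional Programming

Lemma 1b is the classical criterion behind Dinkelbach's procedure [3], which says that $F(\varepsilon)$ has the sign of $w-\varepsilon$. We prove it directly from the positivity of the lengths, with no use of concavity, slopes or breakpoints. It covers Lemmas 1, 2 and 4 of [9] at once.

Lemma 1a is what shortens the argument. Keeping one best cost for each length is familiar from Karp's work on minimum cycle means [6], and the same fact underlies Topkis's count of breakpoints. We apply it to the filler scores themselves. Any proof of termination by strict descent needs a finite set in which to descend. Taking this set to be $S$, instead of the set of all paths [9] or all ratios [11], makes the proof of termination also a proof of the bound $N$.

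In particular, we never need to know that the matches shrink, which is how [9] and Picard and Queyranne [7] bound the number of cycles. No step of our proof combines the optimality conditions of two different cycles, and an initial score below $w$ needs no separate treatment.

## 5 Decision in One Cycle

Often one only asks whether $w$ is at most a given threshold $T$. The algorithm *Decision by Filler Re-estimation* of [9] answers this with one cycle, and the same lemma shows that it is correct.

**Lemma 2 (threshold test)** *If $\varepsilon_0=T$, then $w\le T$ if and only if $\varepsilon_1\le T$.*

**Proof.** Apply Lemma 1b with $t=0$. □

## 6 A Worst-Case Utterance

The count in (1) gives the exact worst case. The example below adapts the idea of Condat's adversary sequence for Michelot's projection algorithm [1], in which an iterated mean discards one entry at a time.

**Lemma 3 ($N$ cycles can be needed)** *For each $N\ge2$ there are a one-state model, local posteriors for $N$ frames and an initial score for which SFR first returns an optimal match in cycle $N$. The equality test first succeeds in cycle $N+1$.*

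**Proof.** Let $P(q_1|q_1)=1$ and $-\log P(q_1|x_n)=n!$. The matches are the intervals $[b..e]$, and the only optimal one is $[1..1]$. The quantity in (3) is $\sum_{n=b}^e(n!-\varepsilon_t)$.

Suppose that $k!<\varepsilon_t<(k+1)!$ with $1\le k\le N$. The terms with $n\le k$ are negative and the others are positive, so $Q_t=[1..k]$. If $k\ge2$, then

$$(k-1)!<\frac{1!+\cdots+k!}{k}=\varepsilon_{t+1}<k!.$$

Starting from $\varepsilon_0=N!+1$, induction gives $Q_t=[1..N-t]$ and $\varepsilon_t>1=w$ for $0\le t\le N-1$. Hence the first optimal match is $Q_{N-1}$, and by Lemma 1b the test first succeeds at $t=N$. □

These costs are artificial. The experiments reported in [9] needed only three cycles.

## 7 Conclusions

The convergence of SFR follows from two properties of the product $|Q|\,(a(Q)-\varepsilon)$. It ranks matches of equal length by their averages, and it has the sign of $a(Q)-\varepsilon$. The first property leaves at most $N$ possible re-estimates, and the second drives the filler score to the least of them.

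Nothing in the argument is specific to HMMs. It applies to Dinkelbach's procedure on any nonempty finite set with positive denominators, with $N$ replaced by the number of distinct denominators.

## A Appendix

**Lemma 1 (one cycle)** *For every $t\ge0$: a) $\varepsilon_{t+1}=a(Q_t)\in S$; b) $\operatorname{sgn}(\varepsilon_{t+1}-\varepsilon_t)=\operatorname{sgn}(w-\varepsilon_t)$.*

**Proof.** a) By (3), $Q_t$ has the least average among the matches of its length, so $a(Q_t)\in S$. These include all matches with endpoints $b_t,e_t$, so $\varepsilon_{t+1}=a(Q_t)$.

b) Multiplying each of finitely many numbers by its own positive factor preserves every sign, and hence the sign of the minimum. The numbers $a(Q)-\varepsilon_t$ have minimum $w-\varepsilon_t$. After multiplication by $|Q|$ their minimum is $|Q_t|\,(\varepsilon_{t+1}-\varepsilon_t)$, by (3) and a). □

**Theorem 1** *For every real $\varepsilon_0$ and every choice of minimizers in (2), we have $a(Q_{t-1})=\varepsilon_t=w$ for all $t\ge N$. If the decoder is deterministic or the optimal match is unique, then there is exactly one fixed point $Q^*$, it is optimal, and $Q_t=Q^*$ for all $t\ge N$.*

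**Proof.** By Lemma 1, the series $\varepsilon_1,\varepsilon_2,\ldots$ lies in $S$, strictly decreases while it is above $w$, and stays at $w$ once it gets there. By (1), it gets there after at most $N-1$ decreases. So $a(Q_{t-1})=\varepsilon_t=w$ for all $t\ge N$.

By Lemma 1, every answer of the decoder on input $w$ is optimal. Under either condition on ties there is thus only one possible answer, which we call $Q^*$. Every series of matches equals $Q^*$ from $t=N$ on, so $Q^*$ is a fixed point. Any fixed point generates a constant series, and therefore equals $Q^*$. □

## References

[1] L. Condat. Fast projection onto the simplex and the $\ell_1$ ball. *Mathematical Programming*, 158:575–585, 2016. Preprint HAL-01056171, v1, 2014.

[2] D. Dadush, Z.K. Koh, B. Natura, and L.A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Mathematics of Operations Research*, 48(4):1934–1958, 2023. Numbering as in arXiv:2004.08634.

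[3] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

[4] A. Frank and K. Murota. Decreasing minimization on M-convex sets: algorithms and applications. arXiv:2007.09618, 2020.

[5] J.R. Isbell and W.H. Marlow. Attrition games. *Naval Research Logistics Quarterly*, 3, 1956.

[6] R.M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23:309–311, 1978.

[7] J.-C. Picard and M. Queyranne. A network flow solution to some nonlinear 0-1 programming problems, with applications to graph theory. *Networks*, 12:141–159, 1982.

[8] T. Radzik. Fractional combinatorial optimization. In D.-Z. Du and P.M. Pardalos, editors, *Handbook of Combinatorial Optimization*, volume 1. Kluwer, 1998.

[9] M.C. Silaghi. Iterative segmentation in keyword spotting: relation to fractional programming. Technical Report CS-2005-13, Florida Institute of Technology, 2005.

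[10] M.C. Silaghi and H. Bourlard. Iterative posterior-based keyword spotting without filler models. In *IEEE Automatic Speech Recognition and Understanding Workshop (ASRU'99)*, 1999.

[11] T. Sun and N. Schwarzkopf. A simulation-optimization approach for fractional, profitability-oriented inventory control under service-level type constraints. arXiv:2604.10012, 2026.

[12] D.M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[13] J.G. Wilpon, L.R. Rabiner, C.-H. Lee, and E.R. Goldman. Application of hidden Markov models of keywords in unconstrained speech. In *Proc. of ICASSP'89*, pages 254–257, 1989.
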